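# Efficiency loss of inverse regression under the linearity condition in fixed and proportional dimension

Claude

*Autonomous unpublished manuscript*

## Summary

Ma & Zhu (2013a) reported that, for a fixed number $p$ of covariates, inverse regression becomes more efficient when the linearity condition is not used. We sharpen and extend this result for first-order methods, such as sliced inverse regression, with covariates of known mean and covariance. For fixed $p$, under linearity and constant variance at the true subspace, the reported ordering holds for all smooth regressions if and only if the index is normal. We then construct an estimator that strictly improves on the classical one for normal and nonnormal indices alike. When $p$ is proportional to the sample size $n$, we find its exact limiting error under linearity, sub-Gaussian tails and concentration of quadratic forms. Neither independent coordinates nor a smooth regression is needed. The improvement also holds when $p$ is fixed or $o(n)$, with constant variance in place of the condition on quadratic forms and a nonsingularity condition on the series basis used.

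*Some key words*: Approximate message passing; Constant variance condition; Dimension reduction; High-dimensional asymptotics; Leave-one-out; Linearity condition; Sliced inverse regression.

## 1. Introduction

Inverse regression rests on two assumptions about the covariates. Let the $p$-vector $X$ have mean zero and identity covariance, and let the response $Y$ depend on $X$ only through the index $U=\beta^{\mathrm T}X$, where $\beta$ is $p\times d$ with orthonormal columns. With $Q=I_p-\beta\beta^{\mathrm T}$, the linearity condition is $E(QX\mid U)=0$ and the constant variance condition is $\operatorname{cov}(QX\mid U)=Q$. The first justifies sliced inverse regression (Li, 1991) and least squares with an unknown link (Li & Duan, 1989).

Ma & Zhu (2012) removed both conditions by estimating conditional moments of $X$ nonparametrically. Ma & Zhu (2013a, Theorem 3) concluded that this lowers the asymptotic variance even when the conditions are true. Efficient estimators were obtained by Ma & Zhu (2013b) without the conditions and by Ma et al. (2020) with them. All this work keeps $p$ fixed. For growing $p$, Lin et al. (2018, 2021) established consistency thresholds and optimal rates for sliced inverse regression, but rates cannot reveal a loss by a constant factor.

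Two questions arise. For which covariates does the loss occur? Does it survive when $p$ is comparable to $n$, so that the fitted index is both noisy and overfitted?

An example shows that the first question is not settled. Let $d=1$, let $U$ be uniform on $[-3^{1/2},3^{1/2}]$, let the other coordinates be independent standard normal variables, and let $Y$ be binary with
$$
\operatorname{pr}(Y=1\mid X)=1/2+\sin\{\pi U/(2\cdot3^{1/2})\}/4 .
$$
Both conditions hold and the link is monotone. Yet the formulae of §2 give an asymptotic variance per coordinate of $\pi^4/12\approx8.12$ for sliced inverse regression and $10.5$ for its semiparametric counterpart. We show that a reversal of this kind is possible for every nonnormal index.

Our main aim is to establish a loss that is free of this restriction and persists in high dimension. Suppose that $p/n\to\gamma\in(0,\infty)$. Under linearity, sub-Gaussian tails and concentration of quadratic forms, the error matrix of the classical estimator tends to a limit $\gamma V_0$. After $k$ steps, that of our estimator tends to an explicit limit $\gamma V_k$, with
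$$
V_0-V_k\geq(I_d+\gamma V_0)^{-1}\qquad(k\geq1).
$$

The estimator is a form of approximate message passing (Bayati & Montanari, 2011; Rangan, 2011), with weights learned by score matching (Cox, 1985; Hyvärinen, 2005). The optimal version of that algorithm is well understood for a known link and normal design (Aubin et al., 2018; Barbier et al., 2019). Bellec (2022) and Sawaya et al. (2024) treat unknown single-index links with normal designs. The universality results for message passing known to us require independent entries or invariance properties of the matrix (Bayati et al., 2015; Chen & Lam, 2021; Dudeja et al., 2023; Wang et al., 2024). El Karoui (2018) and Montanari & Saeed (2022) allow dependent coordinates, for minimizers of empirical risks. The contribution here is an exact analysis under the linearity condition, with an unknown regression, a nonnormal index and dependent coordinates.

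## 2. Some preliminaries

We observe independent copies $(X_i,Y_i)$ $(i=1,\ldots,n)$ from the model
$$
\operatorname{pr}(Y\leq y\mid X)=\operatorname{pr}(Y\leq y\mid U).\tag{1}
$$
As in the main theorem of Ma & Zhu (2013a), the dimension $d$ and the first two moments of $X$ are known, and a transformation $g(Y)$ is given. Here $g$ has $d$ components and mean zero. Put
$$
A=E(Ug^{\mathrm T}),\qquad G=E(gg^{\mathrm T}),\qquad \mu(U)=E(g\mid U),
$$
and assume that $A$ is nonsingular. The classical estimator is the column space of
$$
\tilde b=n^{-1}\sum_{i=1}^nX_ig(Y_i)^{\mathrm T}.
$$
The choice $g=E(U\mid Y)$ gives the ideal form of sliced inverse regression. For $d=1$, the choice $g=Y-E(Y)$ gives least squares.

We measure the error of a $p\times d$ matrix $b$ by
$$
\mathcal E(b)=Qb(\beta^{\mathrm T}b)^{-1},\qquad L(b)=\mathcal E(b)^{\mathrm T}\mathcal E(b).
$$
Both depend only on the column space of $b$. The eigenvalues of $L(b)$ are the squared tangents of the principal angles with the column space of $\beta$. Inequalities between symmetric matrices refer to the positive semidefinite order, and $|\cdot|$ is the Frobenius norm. A dot over a function denotes its Jacobian matrix.

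Let $p$ be fixed and let both conditions hold. The central limit theorem gives $n^{1/2}\operatorname{vec}\mathcal E(\tilde b)\to N(0,V_0\otimes Q)$, where
$$
V_0=A^{-\mathrm T}GA^{-1}.\tag{2}
$$
The semiparametric counterpart solves a sample version of $E[\{X-E(X\mid b^{\mathrm T}X)\}g^{\mathrm T}]=0$. Theorem 1 of Ma & Zhu (2013a) gives its covariance as a sandwich, built from the Jacobian of this equation and the matrix $E\{\operatorname{cov}(g\mid U)\}\otimes Q$.

To evaluate the Jacobian, put $b=\beta+\mathcal E$ with $\mathcal E=Q\mathcal E$. Suppose that $\mu$ has bounded continuous derivatives and that $E(X\mid b^{\mathrm T}X)$ is mean-square continuous in $b$, as their theorem presupposes. The expectation then equals
$$
E[\{X-E(X\mid b^{\mathrm T}X)\}\{\mu(U)-\mu(b^{\mathrm T}X)\}^{\mathrm T}]=-\mathcal EA_*+o(|\mathcal E|),\qquad A_*=E\{\dot\mu(U)^{\mathrm T}\}.
$$
The sandwich is therefore $V_{\rm sp}\otimes Q$, with
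$$
V_{\rm sp}=A_*^{-\mathrm T}E\{\operatorname{cov}(g\mid U)\}A_*^{-1}.\tag{3}
$$

## 3. Theoretical description of the efficiency loss

We first determine when (2) exceeds (3).

**THEOREM 1.** *Fix a law of $X$ that satisfies linearity and constant variance at $\beta$. Consider all regressions (1) and square-integrable transformations $g$ for which $\mu$ has bounded continuous derivatives and $A$ and $A_*$ are nonsingular.*

*(i) If $U$ is normal, then $V_0-V_{\rm sp}\geq I_d$ for all of them.*

*(ii) If $U$ is not normal, then $\operatorname{tr}(V_{\rm sp})/\operatorname{tr}(V_0)$ is unbounded over them. This is already so for sliced inverse regression with a response taking $d+1$ values.*

The proof of Theorem 2 of Ma & Zhu (2013a) assigns the same Jacobian to both estimators by differentiating the linearity identity in $\beta$. That step is valid when the identity holds near $\beta$, as it does for elliptical $X$. When it holds only at $\beta$, the Jacobians are $A$ and $A_*$, which can differ. Their assumption of an index density bounded away from zero excludes a normal index, so it falls under case (ii).

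We now construct an estimator that improves on $\tilde b$ in both cases. Let $\Phi(y,v)$, for $v\in\mathbb R^d$, be a finite vector of basis functions. It contains the components of $g(y)$ and of $v$. Any further entries have the form $\omega(y)\cos(t^{\mathrm T}v)$ or $\omega(y)\sin(t^{\mathrm T}v)$, with $\omega$ bounded. Derivatives are taken in $v$.

Start with $\Gamma=(\tilde b^{\mathrm T}\tilde b)^{-1/2}$ and
$$
\hat b_0=\tilde b\Gamma,\qquad v_{0i}=\hat b_0^{\mathrm T}X_i-(p/n)\Gamma g(Y_i).
$$
Given $\hat b_k$ and the $v_{ki}$, let $\mathbb E_n$ denote the average over the pairs $(Y_i,v_{ki})$, and compute
$$
\hat\phi=\hat C^{\mathrm T}\Phi,\qquad \hat C=\{\mathbb E_n(\Phi\Phi^{\mathrm T})\}^{-1}\mathbb E_n(\Phi v^{\mathrm T}-\dot\Phi),\tag{4}
$$
$$
\hat c=\Big\{n^{-1}\sum_{i=1}^nX_i\Phi(Y_i,v_{ki})^{\mathrm T}-\hat b_k\mathbb E_n(\dot\Phi^{\mathrm T})\Big\}\hat C.\tag{5}
$$
With $\Gamma=(\hat c^{\mathrm T}\hat c)^{-1/2}$, update to
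$$
\hat b_{k+1}=\hat c\,\Gamma,\qquad v_{k+1,i}=\hat b_{k+1}^{\mathrm T}X_i-(p/n)\Gamma\hat\phi(Y_i,v_{ki}).\tag{6}
$$
Like the semiparametric estimator, this procedure lets the weight of an observation depend on its fitted index. The last term in (6) removes the influence of the observation on that index.

The limiting error follows a deterministic recursion. For a $d\times d$ matrix $M$ with $M^{\mathrm T}M\leq I_d$, let
$$
v=M^{\mathrm T}U+(I_d-M^{\mathrm T}M)^{1/2}\nu,
$$
where $\nu\sim N(0,I_d)$ is independent of $(U,Y)$. Evaluating $\Phi$ at $(Y,v)$, define
$$
D=E(U\Phi^{\mathrm T})-ME(\dot\Phi^{\mathrm T}),\qquad G_\Phi=E(\Phi\Phi^{\mathrm T}),\qquad \mathcal I(M)=DG_\Phi^{-1}D^{\mathrm T}.
$$
Put $M_0=A(A^{\mathrm T}A+\gamma G)^{-1/2}$ and, with $\mathcal I_k=\mathcal I(M_k)$,
$$
V_{k+1}=\mathcal I_k^{-1},\qquad M_{k+1}=\mathcal I_kM_k\{M_k^{\mathrm T}(\mathcal I_k^2+\gamma\mathcal I_k)M_k\}^{-1/2}.\tag{7}
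$$
Direct multiplication gives $M_kM_k^{\mathrm T}=(I_d+\gamma V_k)^{-1}$.

**THEOREM 2.** *Assume Conditions A1–A4 of the Appendix: linearity with a fixed law of $(U,Y)$, sub-Gaussian covariates, a fixed linearly independent basis and concentration of quadratic forms. If $p/n\to\gamma\in(0,\infty)$, then for every fixed $k\geq0$,*
$$
L(\hat b_k)\to\gamma V_k
$$
*in probability. In particular, $L(\tilde b)\to\gamma V_0$.*

*Remark* 1. Constant variance is not assumed, and $p$ may exceed $n$. The limit depends on the covariate distribution only through the law of $U$.

The next result connects this regime with the one studied by Ma & Zhu (2013a).

**PROPOSITION 1.** *Assume Conditions A1–A3, constant variance and $p/n\to0$. Define $V_1$ by (7) with $\gamma=0$, and assume that $G_\Phi$ is nonsingular at $M_0$. Let $k\in\{0,1\}$. If $p$ and the law of $X$ are fixed, then $n^{1/2}\operatorname{vec}\mathcal E(\hat b_k)\to N(0,V_k\otimes Q)$ in distribution. If $p\to\infty$, then $(n/p)L(\hat b_k)\to V_k$ in probability.*

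Call a nested sequence of bases complete if its spans eventually contain $\omega(y)\cos(t^{\mathrm T}v)$ and $\omega(y)\sin(t^{\mathrm T}v)$ for every rational $t$ and every $\omega$ in a set that contains $1$ and has dense span in $L^2(Y)$. Indicators of rational intervals, together with $1$, form such a set. For a positive definite matrix $T$, define
$$
\mathcal J(T)=\operatorname{cov}\{E(U-W\mid Y,\,TU+W)\},
$$
where $W\sim N(0,T)$ is independent of $(U,Y)$. For $\gamma>0$, put
$$
V_0^*=V_0,\qquad V_{k+1}^*=[\mathcal J\{(\gamma V_k^*)^{-1}\}]^{-1}.\tag{8}
$$
Finally, let $\Lambda=\operatorname{cov}\{E(U\mid Y)\}$. We can now state the main comparison.

**THEOREM 3.** *Assume the conditions of Theorem 2, or those of Proposition 1 with $\gamma=0$ and $k=0$, for each basis considered.*

*(i) For every basis,*
$$
V_0-V_{k+1}\geq(I_d+\gamma V_k)^{-1}\geq(I_d+\gamma V_0)^{-1}>0.\tag{9}
$$

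*(ii) Let $\gamma>0$. Along a complete sequence of bases, $V_k\to V_k^*$ for each fixed $k$. The matrices $V_k^*$ are nonincreasing in $k$, and*
$$
V_1^*\leq\Lambda^{-1}-(I_d+\gamma V_0)^{-1}.\tag{10}
$$
*Moreover, $V_0-V_1^*=(I_d+\gamma V_0)^{-1}$ only if $U$ given $Y$ is normal, possibly degenerate, with constant covariance.*

*(iii) Let $\gamma=0$, let $\mu$ have bounded continuous derivatives and let $A_*$ be nonsingular. Along a complete sequence of bases, $V_1$ decreases to a limit that is at most $V_{\rm sp}$.*

By the Cauchy–Schwarz inequality, $V_0\geq\Lambda^{-1}$ for every $g$, with equality for sliced inverse regression. Thus (10) shows that one step with a sufficiently rich basis beats every classical first-order estimator, whichever $g$ is used to start. The last statement of part (ii) shows that a rich basis gains more than (9) guarantees whenever the inverse regression is not normal with constant covariance.

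The gain can be large. If $d=1$, $V_0=2$ and $\gamma=1/2$, then (9) gives $V_1\leq1.5$ and $\limsup_kV_k\leq2^{1/2}$. If $g(Y)=U$ and $0<\gamma\leq1$, it gives $V_k\to0$, while the classical error remains $\gamma I_d$.

## 4. Discussion

For fixed $p$, the matrix $V_0-I_d$ is also what the classical method attains when it uses the sample covariance of $X$. Inequality (9) extends that linear part of the gain to proportional dimension, and (8) describes the full gain. For normal $X$, recursion (8) is that of Bayes-optimal message passing with a known regression (Aubin et al., 2018; Barbier et al., 2019). Theorems 2 and 3 show that its accuracy can be approached without knowing the regression and without normality. Proposition 1 is included to link the regimes; for fixed $p$ we claim no improvement on the efficiency bound of Ma et al. (2020).

The results have limits. The mean and covariance of $X$ are known. The matrix $A$ must be nonsingular, so regressions that only second-order methods can detect are excluded, and principal Hessian directions is not analysed. The basis and the number of steps grow only after $n\to\infty$. We do not claim that the limit of (8) is optimal among all estimators.

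## Appendix

### List of regularity conditions

*Condition* A1. Model (1) and the linearity condition hold, $E(X)=0$ and $\operatorname{cov}(X)=I_p$. The dimension $d$, the law of $(U,Y)$ and the function $g$ do not depend on $n$. The vector $g(Y)$ has mean zero and finite moments of all orders, and $A$ is nonsingular.

*Condition* A2. For a constant $K$, $E\exp\{(e^{\mathrm T}X)^2/K^2\}\leq2$ for all unit vectors $e$.

*Condition* A3. The basis has the form given in §3 and does not depend on $n$. No nontrivial linear combination of its entries vanishes identically in $v$ for almost every value of $Y$.

*Condition* A4. For some $\epsilon_p\to0$, $\operatorname{var}(X^{\mathrm T}BX)\leq\epsilon_p\,p\,|B|^2$ for all $p\times p$ matrices $B$.

Condition A4 is of the type used by Bai & Zhou (2008). It holds, for example, if given $U$ the remaining coordinates form independent, standardized, uniformly sub-Gaussian blocks of maximal length $o(p)$. The laws of the blocks may depend on $U$.

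### Technical details

We compare the algorithm with an exact leave-one-out recursion, a device used for spin glasses by Chen & Tang (2021); see also Bao et al. (2023). Lemma A1 is a variance bound in the manner of Devroye & Wagner (1979). The last two steps of Lemma A2 prove a version of the near-linearity theorem of Hall & Li (1993) for data-dependent directions, by a perturbative Stein argument related to Chatterjee (2008).

Until the end of Lemma A2, assume the conditions of Theorem 2. Let $(X_0,Y_0)$ be a further independent observation, and let $E_l$ integrate over observation $l$ only. Write $O_*(a_n)$ for a quantity whose $L^r$ norm is $O(a_n)$ for every $r$, uniformly in all indices, and define $o_*(1)$ likewise. A quantity that is $O_*(1)$ and $o_p(1)$ is $o_*(1)$.

By Condition A2, $w^{\mathrm T}X_l=O_*(a_n)$ whenever $w=O_*(a_n)$ is independent of $X_l$. Also $|X_l|=O_*(n^{1/2})$ and $X_i^{\mathrm T}X_l=O_*(n^{1/2})$ for $i\neq l$. We use three further inequalities:
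$$
|E_0(X_0f)|^2\leq E_0|f|^2,\tag{A1}
$$
$$
|E_0\{(X_0X_0^{\mathrm T}-I_p)f\}|^2\leq\epsilon_p\,p\,E_0|f|^2,\tag{A2}
$$
$$
\Big|n^{-1}\sum_lX_la_l^{\mathrm T}\Big|^2\leq\kappa_n\,n^{-1}\sum_l|a_l|^2.\tag{A3}
$$
The first is Bessel's inequality and the second is the dual form of Condition A4. In the third, $\kappa_n$ is the largest eigenvalue of $n^{-1}\sum_lX_lX_l^{\mathrm T}$. By Vershynin (2018, Theorem 4.6.1), $(n\kappa_n)^{1/2}\leq n^{1/2}+CK^2(p^{1/2}+x)$ with probability at least $1-2e^{-x^2}$. Hence $\kappa_n=O_*(1)$ whenever $p=O(n)$.

A statistic is a family $w_S$, indexed by $S\subset\{1,\ldots,n\}$, in which $w_S$ depends only on the observations in $S$. We omit $S$ when it is the full set, write $w_{-i}$ when it lacks only $i$, and put $\Delta_iw_S=w_S-w_{S\setminus i}$. Call $w$ stable if $w_S=O_*(1)$ and $\Delta_iw_S=O_*(n^{-1/2})$. Call it twice stable if also $\Delta_i\Delta_jw_S=O_*(n^{-1})$ for $i\neq j$.

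Call $F(u,y,x)$ smooth if it is twice continuously differentiable in $x$, and it and these derivatives are bounded by a polynomial in $|x|$ times a function of $(u,y)$ having all moments. For a stable $w$ with a fixed number of columns $w_a$, put
$$
F_{l,S}=F(U_l,Y_l,w_{S\setminus l}^{\mathrm T}X_l).
$$
Since $X_l$ is independent of $w_{S\setminus l}$, the mean value theorem gives $F_{l,S}=O_*(1)$ and $\Delta_iF_{l,S}=O_*(n^{-1/2})$ for $i\neq l$. If $w$ is twice stable, then $\Delta_i\Delta_jF_{l,S}=O_*(n^{-1})$ for distinct $i,j,l$. Indeed, this second difference is bounded by a first derivative times the second difference of the argument, plus a second derivative times the product of its two first differences.

By (A1), $E_0F_{0,S}$ and $E_0(X_0F_{0,S})$ therefore inherit either kind of stability from $w$. Taylor's theorem and (A1) also give
$$
\Delta_iE_0(X_0F_0)=\sum_aE_0(X_0X_0^{\mathrm T}\partial_aF)\Delta_iw_a+O_*(n^{-1}),\tag{A4}
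$$
where the derivative may be evaluated at $w^{\mathrm T}X_0$ or at $w_{-i}^{\mathrm T}X_0$.

**LEMMA A1.** *For $l\in S$, let $Z_{l,S}$ depend only on the observations in $S$. Suppose that $E_lZ_{l,S}=0$, $Z_{l,S}=O_*(1)$ and $\Delta_jZ_{l,S}=O_*(n^{-1/2})$ for $j\neq l$. Then $E|n^{-1}\sum_lZ_l|^2=O(n^{-1})$. The same holds if one index is kept in every $S$ and excluded from the values of $j$ and $l$.*

*Proof of Lemma* A1. Let $j\neq l$. Integrating over observation $j$ shows that $Z_{l,-j}$ is orthogonal to $Z_j$. Integrating over observation $l$ shows that $\Delta_jZ_l$ is orthogonal to $Z_{j,-l}$. Thus $E\langle Z_l,Z_j\rangle=E\langle\Delta_jZ_l,\Delta_lZ_j\rangle=O(n^{-1})$. The diagonal terms are bounded, and the result follows. □

Write $\iota=\sqrt{-1}$. Call a $p\times d$ statistic $b$ regular with parameters $(M,\Omega)$ if it is twice stable, $\beta^{\mathrm T}b\to M$ and $b^{\mathrm T}Qb\to\Omega$ in probability, and
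$$
E_0\{\omega\exp(\iota t^{\mathrm T}b^{\mathrm T}QX_0)\}=E(\omega)e^{-t^{\mathrm T}\Omega t/2}+o_p(1),\tag{A5}
$$
$$
E_0\{\omega QX_0\exp(\iota t^{\mathrm T}b^{\mathrm T}QX_0)\}=\iota Qbt\,E(\omega)e^{-t^{\mathrm T}\Omega t/2}+o_p(1)\tag{A6}
$$
for all $t\in\mathbb R^d$ and all fixed functions $\omega=\omega(U_0,Y_0)$ having all moments. Vector remainders are measured in norm. Model (1) and linearity give $E_0(\omega QX_0)=0$, so the zero statistic is regular with parameters $(0,0)$.

**LEMMA A2.** *Let $b$ be regular with parameters $(M,\Omega)$, and put $v=M^{\mathrm T}U+\Omega^{1/2}\nu$. Let $\phi$ have $d$ components in the span of $\Phi$. Define $J=E\{\dot\phi(Y,v)^{\mathrm T}\}$ and*
$$
\phi_{l,S}=\phi(Y_l,b_{S\setminus l}^{\mathrm T}X_l),\qquad c_S=n^{-1}\sum_{l\in S}X_l\phi_{l,S}^{\mathrm T}-b_SJ.
$$
*Then the following statements hold.*

*(a) The averages of $\Phi\Phi^{\mathrm T}$ and $\dot\Phi$ over $(Y_l,b_{-l}^{\mathrm T}X_l)$ converge in probability to their expectations at $(Y,v)$.*

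*(b) Uniformly in $i$, $c^{\mathrm T}X_i-\gamma\phi_i=c_{-i}^{\mathrm T}X_i+o_*(1)$.*

*(c) The statistic $c$ is regular with parameters $M'=E(U\phi^{\mathrm T})-MJ$ and $\Omega'=\gamma E(\phi\phi^{\mathrm T})$, where $\phi$ is evaluated at $(Y,v)$.*

*Proof of Lemma* A2. *Step* 1: *stability.* For distinct $i,j\in S$, suppressing $S$,
$$
\Delta_ic=n^{-1}X_i\phi_i^{\mathrm T}+n^{-1}\sum_{l\neq i}X_l\Delta_i\phi_l^{\mathrm T}-\Delta_ib\,J,\tag{A7}
$$
$$
\Delta_j\Delta_ic=n^{-1}(X_i\Delta_j\phi_i^{\mathrm T}+X_j\Delta_i\phi_j^{\mathrm T})+n^{-1}\sum_{l\neq i,j}X_l\Delta_j\Delta_i\phi_l^{\mathrm T}-\Delta_j\Delta_ib\,J.
$$
The bounds for smooth functions and (A3) show that $c$ is twice stable.

*Step* 2: *conditional means.* Put $h_S=E_0\{X_0\phi(Y_0,b_S^{\mathrm T}X_0)^{\mathrm T}\}$, which is twice stable. We claim that
$$
h=\beta E(U\phi^{\mathrm T})+QbJ+o_*(1).\tag{A8}
$$
For $\phi(y,v)=v$ this follows from $h=b$. Consider next a function $\omega(y)e^{\iota t^{\mathrm T}v}$. By (A1), replacing $b^{\mathrm T}X_0$ with $M^{\mathrm T}U_0+b^{\mathrm T}QX_0$ changes $h$ by $o_p(1)$. Now apply (A6) with weight $\omega e^{\iota t^{\mathrm T}M^{\mathrm T}U_0}$, and (A5) with this weight multiplied by the components of $U_0$. This proves (A8).

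The same argument shows that $E_0(\Phi\Phi^{\mathrm T})$ and $E_0\dot\Phi$ converge to their expectations at $(Y,v)$. Entries without a factor $v$ are covered by (A5). For the others, multiply (A8) by $b^{\mathrm T}$ and use the normal integration-by-parts identity
$$
E(v\phi^{\mathrm T})=M^{\mathrm T}E(U\phi^{\mathrm T})+\Omega J.\tag{A9}
$$
For an entry $F$ of $\Phi\Phi^{\mathrm T}$ or $\dot\Phi$, Lemma A1 applies to $F_l-E_lF_l$, and stability gives $E_lF_l=E_0F_0+O_*(n^{-1/2})$. This proves (a).

*Step* 3: *the centred sum.* Put $\psi_l=X_l\phi_l^{\mathrm T}-h_{-l}$ and $\xi=n^{-1}\sum_l\psi_l$. Then $E_l\psi_l=0$, and (A8) gives $c=\beta M'+\xi+o_*(1)$. For any stable $w$, Lemma A1 applies to
$$
\psi_l^{\mathrm T}w_{-l}=\phi_lX_l^{\mathrm T}w_{-l}-h_{-l}^{\mathrm T}w_{-l}.
$$
Consequently
$$
\xi^{\mathrm T}w=n^{-1}\sum_l\psi_l^{\mathrm T}\Delta_lw+o_p(1).\tag{A10}
$$
Taking $w=\beta$ gives $\beta^{\mathrm T}\xi=o_p(1)$. Hence $\beta^{\mathrm T}c\to M'$ and $Qc=\xi+o_*(1)$.

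*Step* 4: *the effect of one observation.* Fix $i$ and apply Lemma A1 to
$$
Z_l=X_i^{\mathrm T}(X_l\Delta_i\phi_l^{\mathrm T}-\Delta_ih_{-l})\qquad(l\neq i).
$$
Its hypotheses follow from the bounds on first and second differences. Since $h$ is twice stable, $X_i^{\mathrm T}\Delta_ih_{-l}=X_i^{\mathrm T}\Delta_ih+O_*(n^{-1/2})$. Condition A4 gives $|X_i|^2/n\to\gamma$. Thus (A7) yields
$$
X_i^{\mathrm T}\Delta_ic=\gamma\phi_i^{\mathrm T}+X_i^{\mathrm T}(\Delta_ih-\Delta_ib\,J)+o_p(1).
$$
By (A4), column $e$ of $\Delta_ih-\Delta_ib\,J$ is $\sum_aB_{ae}\Delta_ib_a+O_*(n^{-1})$, where
$$
B_{ae}=E_0\{X_0X_0^{\mathrm T}\partial_a\phi_e(Y_0,b_{-i}^{\mathrm T}X_0)\}-J_{ae}I_p.
$$
This symmetric matrix is independent of $X_i$. By (A2) and Step 2, $E|B_{ae}X_i|^2=E|B_{ae}|^2=o(p)$. The Cauchy–Schwarz inequality now gives $E|X_i^{\mathrm T}B_{ae}\Delta_ib_a|=o(1)$. All the bounds are uniform in $i$, and $X_i^{\mathrm T}\Delta_ic=O_*(1)$. This proves (b).

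Taking $w=c$ in (A10) and using (a) and (b), we obtain
$$
c^{\mathrm T}Qc=n^{-1}\sum_l\phi_lX_l^{\mathrm T}\Delta_lc+o_p(1)=\Omega'+o_p(1).
$$

*Step* 5: *integration by parts.* Fix $t$ and put $\theta=Qct$. We show that, for every stable $w$ and smooth $F$,
$$
E_0(\theta^{\mathrm T}X_0F_0)=\sum_a\theta^{\mathrm T}w_a\,E_0(\partial_aF_0)+o_*(1).\tag{A11}
$$
The left side is $\theta^{\mathrm T}f$, where $f=E_0(X_0F_0)$ is stable. Use $\theta=\xi t+o_*(1)$, then (A10) for $f$, and then (A4) with the derivative evaluated at $w^{\mathrm T}X_0$. Since $|\psi_l|=O_*(n^{1/2})$, the remainder in (A4) is negligible, and
$$
\theta^{\mathrm T}f=\sum_a\operatorname{tr}\{E_0(X_0X_0^{\mathrm T}\partial_aF_0)\Xi_a\}+o_p(1),\qquad \Xi_a=n^{-1}\sum_l\Delta_lw_a(\psi_lt)^{\mathrm T}.
$$
We have $|\Xi_a|=O_*(n^{-1/2})$. For the part containing $X_l\phi_l^{\mathrm T}$ this follows from (A3) with $a_l=(\phi_l^{\mathrm T}t)\Delta_lw_a$, and for the part containing $h_{-l}$ from the triangle inequality.

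By (A2), each trace therefore equals $E_0(\partial_aF_0)\operatorname{tr}(\Xi_a)+O_*(\epsilon_p^{1/2})$. Another use of (A10) gives $\operatorname{tr}(\Xi_a)=\theta^{\mathrm T}w_a+o_p(1)$. Both sides of (A11) are $O_*(1)$, so (A11) follows.

*Step* 6: *normality.* Put $\sigma^2=t^{\mathrm T}\Omega't$, so that $|\theta|^2=\sigma^2+o_*(1)$. For $0\leq s\leq1$, define
$$
\chi(s)=E_0(\omega e^{\iota s\theta^{\mathrm T}X_0}),\qquad \eta(s)=E_0(\omega QX_0e^{\iota s\theta^{\mathrm T}X_0}).
$$
Applying (A11) with $w=\theta$ gives $\chi'(s)=-s\sigma^2\chi(s)+o_*(1)$. Next let
$$
\rho(s)=\eta'(s)+s\sigma^2\eta(s)-\iota\theta\chi(s).
$$
This is a stable statistic with values in the complexified range of $Q$. For any real stable vector $z=Qz$, apply (A11) with $w=(\theta,z)$ and $F=\omega x_2e^{\iota sx_1}$. The result is
$$
-\iota z^{\mathrm T}\eta'(s)=\iota s\sigma^2z^{\mathrm T}\eta(s)+z^{\mathrm T}\theta\,\chi(s)+o_*(1),
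$$
that is, $z^{\mathrm T}\rho(s)=o_*(1)$. Taking $z$ to be the real and then the imaginary part of $\rho(s)$ shows that $\rho(s)=o_*(1)$.

The moment bounds are uniform in $s$, so dominated convergence allows us to integrate both differential equations. The initial values are $\chi(0)=E(\omega)$ and, by linearity, $\eta(0)=0$. Hence
$$
\chi(s)=E(\omega)e^{-s^2\sigma^2/2}+o_p(1),\qquad \eta(s)=\iota s\theta E(\omega)e^{-s^2\sigma^2/2}+o_p(1).
$$
At $s=1$ these are (A5) and (A6) for $c$. This proves (c). □

*Proof of Theorem* 1. For normal $U$, integration by parts gives $A_*=A$. Then
$$
V_0-V_{\rm sp}=A^{-\mathrm T}E(\mu\mu^{\mathrm T})A^{-1}\geq I_d,
$$
because projection on $U$ gives $E(\mu\mu^{\mathrm T})\geq A^{\mathrm T}A$.

For (ii), let $\mathcal R$ be the set of pairs $(E\{Uf(U)\},E\{\nabla f(U)\})$, where $f$ ranges over real trigonometric polynomials with arbitrary frequencies. It is a subspace of $\mathbb R^{2d}$, hence closed. Taking $f(u)=r\sin(e^{\mathrm T}u/r)$ and letting $r\to\infty$ shows that it contains every pair $(e,e)$. If it contained nothing else, the characteristic function $\varphi$ of $U$ would satisfy $\nabla\varphi(t)=-t\varphi(t)$, and $U$ would be normal. Therefore $\mathcal R$ contains $(e_1,0)$ for some unit vector $e_1$.

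Extend $e_1$ to an orthonormal basis. Choose centred functions $f_0,f_1,\ldots,f_d$ that yield the pairs $(e_1,0),(e_1,e_1),\ldots,(e_d,e_d)$. For $0<\varepsilon<1$, put
$$
\mu=\delta\{(1-\varepsilon)f_0+\varepsilon f_1,f_2,\ldots,f_d\}^{\mathrm T}.
$$
Let $\operatorname{pr}(Y=j\mid U)=(d+1)^{-1}+\mu_j(U)$ for $j=1,\ldots,d$, and let $Y=0$ otherwise. Fix $\delta>0$ so small that all $d+1$ probabilities exceed $\{2(d+1)\}^{-1}$ for every $\varepsilon$. With $g_j=1(Y=j)-(d+1)^{-1}$,
$$
A=\delta(e_1,\ldots,e_d),\qquad A_*=\delta(\varepsilon e_1,e_2,\ldots,e_d).
$$
Thus $V_0$ does not depend on $\varepsilon$. The eigenvalues of $E\{\operatorname{cov}(g\mid U)\}$ are bounded away from zero, so $\operatorname{tr}(V_{\rm sp})\to\infty$ as $\varepsilon\to0$. Finally, $E(U\mid Y)$ is a nonsingular linear transformation of $g$, and such transformations leave (2) and (3) unchanged. □

*Proof of Theorem* 2. We first check that (7) is well defined. If $M^{\mathrm T}M<I_d$, then $v$ has a positive density given $Y$, so $G_\Phi$ is nonsingular by Condition A3. For $\phi$ in the span of the basis, put $D_\phi=E(U\phi^{\mathrm T})-ME(\dot\phi^{\mathrm T})$. The Cauchy–Schwarz inequality gives
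$$
\mathcal I(M)\geq D_\phi\{E(\phi\phi^{\mathrm T})\}^{-1}D_\phi^{\mathrm T}.\tag{A12}
$$
For $\phi=g-A^{\mathrm T}Mv$ we have $D_\phi=A$ and $E(\phi\phi^{\mathrm T})=G-A^{\mathrm T}MM^{\mathrm T}A$. Hence $\mathcal I(M)$ is positive definite and
$$
\mathcal I(M)^{-1}\leq V_0-MM^{\mathrm T}.\tag{A13}
$$
By induction, each $M_k$ is nonsingular and $M_k^{\mathrm T}M_k<I_d$.

We now show by induction that there is a regular statistic $b_k$, with parameters $(M_k,I_d-M_k^{\mathrm T}M_k)$, such that
$$
|\hat b_k-b_k|=o_p(1),\qquad n^{-1}\sum_i|v_{ki}-b_{k,-i}^{\mathrm T}X_i|^2=o_p(1).\tag{A14}
$$
Lemma A2 with $b=0$ and $\phi=g$ shows that $\tilde b$ is regular with parameters $(A,\gamma G)$. Thus $b_0=\tilde b(A^{\mathrm T}A+\gamma G)^{-1/2}$ has the required parameters, and (A14) follows from part (b) of the lemma.

Suppose that (A14) holds at $k$. Both $\Phi$ and $\dot\Phi$ are Lipschitz in $v$, uniformly in $y$. By Lemma A2(a), the sample moments in (4) converge to their population values at $M_k$. Identity (A9) gives $E(v\Phi^{\mathrm T}-\dot\Phi^{\mathrm T})=M_k^{\mathrm T}D$, so $\hat C\to C=G_\Phi^{-1}D^{\mathrm T}M_k$.

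Apply Lemma A2 to $b_k$ and $\phi=C^{\mathrm T}\Phi$. The resulting statistic $c$ is regular with parameters
$$
(\mathcal I_kM_k,\ \gamma M_k^{\mathrm T}\mathcal I_kM_k),
$$
and (A3) and (A14) give $|\hat c-c|=o_p(1)$. Put
$$
b_{k+1}=c\{M_k^{\mathrm T}(\mathcal I_k^2+\gamma\mathcal I_k)M_k\}^{-1/2}.
$$
This is regular with the required parameters, and $|\hat b_{k+1}-b_{k+1}|=o_p(1)$. The second part of (A14) at $k+1$ follows from (6), Lemma A2(b), the Lipschitz property of $\Phi$ and the bound
$$
n^{-1}\sum_i|(\hat b_{k+1}-b_{k+1})^{\mathrm T}X_i|^2\leq\kappa_n|\hat b_{k+1}-b_{k+1}|^2.
$$
This completes the induction. Finally,
$$
L(\hat b_k)\to M_k^{-\mathrm T}(I_d-M_k^{\mathrm T}M_k)M_k^{-1}=\gamma V_k.\qquad\square
$$

*Proof of Proposition* 1. Write $\gamma_n=p/n$. Now $M_0$ is orthogonal and $v=M_0^{\mathrm T}U$. Linearity gives $E(\tilde b)=\beta A$. Expanding the fourth moment of a sum of independent vectors gives $E|\tilde b-\beta A|^4=O(\gamma_n^2)$, and likewise for $\tilde b_{-i}$. Hence $e=\hat b_0-\beta M_0$ and $\Gamma-(A^{\mathrm T}A)^{-1/2}$ are $O_p(\gamma_n^{1/2})$, where $\Gamma=(\tilde b^{\mathrm T}\tilde b)^{-1/2}$.

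The difference $\delta_i=v_{0i}-M_0^{\mathrm T}U_i$ has the two representations
$$
\begin{aligned}
\delta_i&=e^{\mathrm T}X_i-\gamma_n\Gamma g(Y_i)\\
&=\Gamma\{(\tilde b_{-i}-\beta A)^{\mathrm T}X_i+n^{-1}(|X_i|^2-p)g(Y_i)\}+(A\Gamma-M_0)^{\mathrm T}U_i .
\end{aligned}
$$
The second shows that $n^{-1}\sum_i|\delta_i|^4=O_p(\gamma_n^2)$. Put $\Phi_i=\Phi(Y_i,M_0^{\mathrm T}U_i)$. Taylor's theorem, the first representation and (A3) give
$$
n^{-1}\sum_iX_i\Phi(Y_i,v_{0i})^{\mathrm T}=n^{-1}\sum_iX_i\Phi_i^{\mathrm T}+n^{-1}\sum_iX_iX_i^{\mathrm T}e\,\dot\Phi_i^{\mathrm T}+O_p(\gamma_n).
$$

For bounded $f(U,Y)$ and unit $z$, the variable $f(U,Y)(z^{\mathrm T}X)^2$ is uniformly subexponential. Bernstein's inequality on a $1/4$-net of the sphere, of size at most $9^p$, shows that $n^{-1}\sum_if_iX_iX_i^{\mathrm T}$ is within $O_p(\gamma_n^{1/2})$ of its mean in operator norm. Linearity and constant variance give $QE(fXX^{\mathrm T})=E(f)Q$. Also $\mathbb E_n\dot\Phi=E\dot\Phi+O_p(\gamma_n^{1/2})$ and $Qe=Q\hat b_0$.

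The terms linear in $e$ therefore cancel in (5), leaving
$$
Q\hat c=n^{-1}\sum_iQX_i\Phi_i^{\mathrm T}\hat C+O_p(\gamma_n).
$$
The law of large numbers gives $\hat C\to G_\Phi^{-1}D^{\mathrm T}M_0$ and $\beta^{\mathrm T}\hat c\to\mathcal I_0M_0$. The latter is nonsingular by the argument for (A13). Thus, for $k=0,1$,
$$
\mathcal E(\hat b_k)=n^{-1}\sum_iQX_i\zeta_i^{\mathrm T}+o_p(\gamma_n^{1/2}),
$$
where $\zeta_i=A^{-\mathrm T}g(Y_i)$ for $k=0$ and $\zeta_i=V_1DG_\Phi^{-1}\Phi_i$ for $k=1$. In both cases $E(\zeta\zeta^{\mathrm T})=V_k$.

For fixed $p$, the central limit theorem completes the proof. For $p\to\infty$, consider
$$
(np)^{-1}\sum_{i,j}(X_i^{\mathrm T}QX_j)\zeta_i\zeta_j^{\mathrm T}.
$$
Its diagonal part has mean $(1-d/p)V_k$ and entrywise variance $O(n^{-1})$. By linearity and constant variance, its off-diagonal part has mean zero and entrywise variance $O(p^{-1})$. □

*Proof of Theorem* 3. Inequality (A13) also holds for $\gamma=0$. Together with $M_kM_k^{\mathrm T}=(I_d+\gamma V_k)^{-1}$, it gives the first inequality in (9). In particular $V_k\leq V_0$, which gives the second.

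For (ii), let $M=M_k$ and $\Omega=I_d-M^{\mathrm T}M$, and define
$$
T=M\Omega^{-1}M^{\mathrm T}=(\gamma V_k)^{-1},\qquad W=M\Omega^{-1/2}\nu,\qquad R=TU+W=M\Omega^{-1}v.
$$
Then $W\sim N(0,T)$, and integration by parts gives $D=E\{(U-W)\Phi^{\mathrm T}\}$. Thus $\mathcal I(M)$ is the second-moment matrix of the projection of $s_T=E(U-W\mid Y,R)$ on the basis. It follows that, for every $\phi$ in the span,
$$
D_\phi+D_\phi^{\mathrm T}-E(\phi\phi^{\mathrm T})\leq\mathcal I(M)\leq\mathcal J(T).\tag{A15}
$$
Projecting instead on $E(U\mid Y)$ and $v$, the calculation leading to (A13) gives $\mathcal J(T)^{-1}\leq\Lambda^{-1}-MM^{\mathrm T}$. With $k=0$ this is (10).

Next we show that $\mathcal J$ is nondecreasing. If $T'\geq T$, take an independent $W''\sim N(0,T'-T)$, and put
$$
R''=(T'-T)U+W'',\qquad W'=W+W'',\qquad R'=R+R''.
$$
As a function of $u$, the likelihood of $(R,R'')$ given $U=u$ is proportional to $\exp(u^{\mathrm T}R'-u^{\mathrm T}T'u/2)$. Since $U-W'=(I_d+T')U-R'$, we have $s_{T'}=E(U-W'\mid Y,R,R'')$. Therefore $E(s_{T'}\mid Y,R)=s_T$, and $\mathcal J(T')\geq\mathcal J(T)$. Induction now shows that $V_k^*$ is nonincreasing and, by (A15), that $V_k\geq V_k^*$ for every basis.

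A complete sequence has dense span in $L^2(Y,v)$ under any joint law with the given marginal for $Y$. Indeed, a function $F$ orthogonal to it satisfies $E(Fe^{\iota t^{\mathrm T}v}\mid Y)=0$ for all rational $t$, and hence vanishes by continuity and uniqueness of Fourier transforms.

Suppose that $V_k\to V_k^*$ along the sequence. Every subsequence has a further subsequence on which $M_k$ converges to some $M$ with $MM^{\mathrm T}=(I_d+\gamma V_k^*)^{-1}$. For fixed $\phi$, the left side of (A15) is continuous in $M$. At the limit, it approaches $(V_{k+1}^*)^{-1}$ as $\phi$ approaches $s_T$ in $L^2$. Together with $V_{k+1}\geq V_{k+1}^*$, this proves that $V_{k+1}\to V_{k+1}^*$.

For the last statement of (ii), the stated equality forces $s_T$, with $T=(\gamma V_0)^{-1}$, to equal its projection on $g$ and $R$. Differentiating the conditional density $f(r\mid y)$ of $R$ gives
$$
s_T=T^{-1}R+(I_d+T)\nabla_r\log f(R\mid Y).
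$$
Hence $\nabla_r\log f(r\mid y)$ is affine in $r$, with a slope free of $y$. Thus $R$ given $Y$ is normal with constant covariance. Dividing its characteristic function by that of $W$ shows that the same holds for $U$.

For (iii), $M_0$ is orthogonal and does not depend on the basis, so $V_1$ decreases as the basis grows. There are trigonometric polynomials $\mu_j$, with rational frequencies in $v=M_0^{\mathrm T}u$, such that $\mu_j\to\mu$ and $\dot\mu_j\to\dot\mu$ in $L^2(U)$. To obtain them, cut $\mu$ off smoothly outside a large ball, extend it periodically in $v$ with period a large integer multiple of $2\pi$, and take Fejér means. For $\phi=g-\mu_j$,
$$
D_\phi\to A_*,\qquad E(\phi\phi^{\mathrm T})\to E\{\operatorname{cov}(g\mid U)\}.
$$
Inequality (A12) then shows that the limit of $V_1$ is at most $V_{\rm sp}$. □

## References

Aubin, B., Maillard, A., Barbier, J., Krzakala, F., Macris, N. & Zdeborová, L. (2018). The committee machine: computational to statistical gaps in learning a two-layers neural network. *Adv. Neural Info. Proces. Syst.* **31**.

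Bai, Z. & Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* **18**, 425–42.

Bao, Z., Han, Q. & Xu, X. (2023). A leave-one-out approach to approximate message passing. arXiv:2312.05911.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. & Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Nat. Acad. Sci.* **116**, 5451–60.

Bayati, M., Lelarge, M. & Montanari, A. (2015). Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Prob.* **25**, 753–822.

Bayati, M. & Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Info. Theory* **57**, 764–85.

Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.

Chatterjee, S. (2008). A new method of normal approximation. *Ann. Prob.* **36**, 1584–610.

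Chen, W.-K. & Lam, W.-K. (2021). Universality of approximate message passing algorithms. *Electron. J. Prob.* **26**.

Chen, W.-K. & Tang, S. (2021). On convergence of the cavity and Bolthausen's TAP iterations to the local magnetization. *Commun. Math. Phys.* **386**, 1209–42.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.* **37**, 271–88.

Devroye, L. & Wagner, T. J. (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Info. Theory* **25**, 202–7.

Dudeja, R., Lu, Y. M. & Sen, S. (2023). Universality of approximate message passing with semirandom matrices. *Ann. Prob.* **51**, 1616–83.

El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Prob. Theory Rel. Fields* **170**, 95–175.

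Hall, P. & Li, K. C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* **21**, 867–89.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* **6**, 695–709.

Li, K. C. (1991). Sliced inverse regression for dimension reduction (with discussion). *J. Am. Statist. Assoc.* **86**, 316–42.

Li, K. C. & Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* **17**, 1009–52.

Lin, Q., Li, X., Huang, D. & Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.* **49**, 1–20.

Lin, Q., Zhao, Z. & Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. *Ann. Statist.* **46**, 580–610.

Ma, Y., Jiang, F. & Henmi, M. (2020). Understanding and utilizing the linearity condition in dimension reduction. *Statist. Sinica* **30**, 763–81.

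Ma, Y. & Zhu, L. (2012). A semiparametric approach to dimension reduction. *J. Am. Statist. Assoc.* **107**, 168–79.

Ma, Y. & Zhu, L. (2013a). Efficiency loss and the linearity condition in dimension reduction. *Biometrika* **100**, 371–83.

Ma, Y. & Zhu, L. (2013b). Efficient estimation in sufficient dimension reduction. *Ann. Statist.* **41**, 250–68.

Montanari, A. & Saeed, B. (2022). Universality of empirical risk minimization. *Proc. 35th Conf. Learning Theory*.

Rangan, S. (2011). Generalized approximate message passing for estimation with random linear mixing. *Proc. IEEE Int. Symp. Info. Theory*, 2168–72.

Sawaya, K., Uematsu, Y. & Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

Wang, T., Zhong, X. & Fan, Z. (2024). Universality of approximate message passing algorithms and tensor networks. *Ann. Appl. Prob.* **34**.
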